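# Counting the Plants in Worst Case Filter Design via Group Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*— Worst case $H_\infty$ filters are computed by replacing the uncertainty set with a finite list of plants. We ask how long the list must be. For a bounded family of stable, rational, discrete-time plants, we answer in terms of an effective order $\mathcal N$, the mean over frequency of the largest group delay associated with the poles. Let $p$ be the number of measured plus estimated signals. Then $O(\mathcal N\epsilon^{-(p-1/2)})$ plants give the worst case cost of every linear filter within a factor $1+\epsilon$. The exchange loop of Sun and Packard stops after $O(\mathcal N\epsilon^{-(p-1)})$ rounds, with an extra logarithmic factor for a single measurement, and $O(K/\epsilon)$ more rounds if a $K$-tap filter is designed on a frequency grid. The constants depend only on $p$. Examples attain both main orders, the second under an unfavorable choice among minimizers. No bound in terms of the plant order alone is possible.**

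## I. Introduction

Sun and Packard [1] observed that worst case filter design under time-invariant uncertainty is convex in the filter. They design for finitely many plants, add a plant on which the result performs worst, and repeat. In their example the list grows from 3 to 7 plants as the filter grows from 2 to 25 taps. Their general guarantee uses a fine net of the parameter box, and they give no convergence rate. This suggests a question: which feature of an uncertain system decides how many plants are needed?

Existing answers depend on other dimensions of the problem. A net is exponential in the number of parameters. Helly's theorem fixes the optimal value with a number of plants proportional to the number of filter coefficients [2], but gives no guarantee for other filters. Random sampling [3] gives probabilistic guarantees. Extreme point theorems such as [4] need interval structure. The general iteration bound for cutting-set methods is exponential in the number of design variables [5], and the later gridding algorithm of [6] is heuristic.

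We show that the number of plants can be bounded using only the poles, the number of outputs and the relative tolerance. The number of parameters, the number of disturbances, the filter gain and the conditioning of the measurements do not enter. If the poles are known, the bound is linear in the plant order, however lightly damped they are. If they are uncertain, even second order plants can require arbitrarily long lists.

Our packing step adapts the argument of Dudley [7] and of Bronshtein and Ivanov [8] for convex bodies, which Kamenev [9] applied to greedy schemes. The closest uniform results we know are the $\epsilon$-kernels for moving points in [10], where the degree of the motion is treated as a constant. The difficulty here is to obtain linear dependence on the degree, with a relative error, when the plants vary over many orders of magnitude. We do this by cutting the unit circle into $O(\mathcal N)$ arcs on which all the plants are uniformly smooth in suitable coordinates. The use of discs and annuli for such parametrizations is in the spirit of [11].

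Section II defines the effective order. Section III constructs lists that serve all filters at once. Section IV bounds the number of rounds of the algorithm and gives lower bounds. Sections V and VI contain an example and conclusions. The arcs are constructed in the appendix.

As in [1], $z$ is the delay, so $\mathcal{RH}_\infty$ consists of the real-rational matrices analytic on the closed unit disc. The unit circle is $\mathbb T$, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive constants that depend at most on $p$ and may change from line to line.

## II. Problem formulation

A plant is $G=\begin{bmatrix}R\\V\end{bmatrix}\in\mathcal{RH}_\infty^{p\times n_d}$, where $p=n_z+n_y$. Here $R$ produces the $n_z\ge1$ signals to be estimated and $V$ the $n_y\ge 1$ measurements. Let $\mathcal G$ be any family of plants that is bounded in $H_\infty$. The robustly stable linear fractional (LFT) families of [1] are examples. For $S\subset\mathcal G$ and $F\in\mathcal{RH}_\infty^{n_z\times n_y}$, put

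$$J_S(F):=\sup_{G\in S}\|R-FV\|_\infty,\qquad \Lambda(S):=\inf_F J_S(F).$$

A finite $S\subset \mathcal G$ is an *$\epsilon$-test set* if $J_{\mathcal G}(F)\le(1+\epsilon)J_S(F)$ for every $F$. Throughout, $0<\epsilon\le1$.

Write each plant as $G=P(z)/\prod_{i=1}^n(1-\lambda_iz)$, with $\deg P\le n$ and $|\lambda_i|<1$. We call the $\lambda_i$ its poles; the eigenvalues of a stable realization will do. The all-pass function $B_G(z):=z\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$ has group delay

$$\psi_G(\theta):=|B_G'(e^{j\theta})|=1+\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|1-\lambda_ie^{j\theta}|^2},$$

and $G/B_G$ is analytic on $|z|\ge1$, including $\infty$. This sum is familiar in identification as a frequency-dependent model order [12]. Define the *effective order* by

$$\psi:=\sup_{G\in\mathcal G}\psi_G,\qquad \mathcal N:=\frac1{2\pi}\int_0^{2\pi}\psi(\theta)\,d\theta. \tag{1}$$

We assume $\mathcal N<\infty$, and make no rank assumption on $V$. Three cases indicate the size of $\mathcal N$.

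1) If all plants share the same $n$ poles, as they do under affine uncertainty, then $\mathcal N=n+1$.
2) If each has at most $n$ poles, of modulus at most $1-\sigma$, then $\mathcal N\le1+2n/\sigma$.
3) If these poles are also real, each term of the sum is at most $\min(2/\sigma,1/|\sin\theta|)$, so $\mathcal N\le1+Cn\log(2/\sigma)$.

## III. $\epsilon$-test sets via local coordinates

### A. Coordinates on the unit circle

Split each row $w\in\mathbb C^{1\times p}$ as $w=(a,b)$, with $a\in\mathbb C^{1\times n_z}$. The rows relevant to a filter are $w=(a,-aF(\zeta))$, since then $wG(\zeta)=a(R-FV)(\zeta)$.

*Lemma 1:* Let $v_k=G_kc_k$ for $k=1,\dots,m$, where $G_k\in\mathcal G$ and $c_k\in\mathbb C^{n_d}$. Let $t>0$. There are an integer $r\in[n_z,p]$ and at most $C\mathcal N$ arcs, covering all but finitely many points of $\mathbb T$, with the following property. Each arc has a parametrization $\zeta(\tau)$ by an interval of length at most 4, and carries functions

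$$T(\tau)\in\mathbb C^{p\times r},\qquad g_k(\tau)\in\mathbb C^r,\qquad\Gamma(\tau)\in\mathbb C^{n_z\times n_z}.$$

The $g_k$, $\Gamma$ and their first two derivatives are bounded by $C$. For every $w=(a,b)$, the row $\xi=wT(\tau)=(\xi',\xi'')$, with $\xi'\in\mathbb C^{1\times n_z}$, satisfies

$$wv_k(\zeta(\tau))=\xi g_k(\tau),\quad ta=\xi'\Gamma(\tau),\quad|\xi|\le C\max\big(t|a|,\max_k|wv_k(\zeta(\tau))|\big). \tag{2}$$

The proof is in the appendix. Note that nothing in the bounds depends on $m$.

### B. Counting violations

*Lemma 2:* Let $X\subset\mathbb R^D$ be convex with diameter at most $A$, and let $0<\delta\le1$. For $k=1,\dots,m$, let $x_k\in X$, and let $\ell_k:X\to\mathbb R$ have Hessian bounded by $A$ and $|\nabla\ell_k(x_k)|\le A$. Suppose that

$$\ell_i(x_i)-\ell_i(x_k)\ge3\delta,\qquad\ell_k(x_k)-\ell_k(x_i)\ge-\delta\qquad(i<k). \tag{3}$$

Then $m\le C_{A,D}\,\delta^{-D/2}$. If also $|\nabla\ell_k(x_k)|\ge1/A$ for all $k$, then $m\le C_{A,D}\,\delta^{-(D-1)/2}$.

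*Proof:* Let $y_k=\nabla\ell_k(x_k)$ and $h=x_k-x_i$. Add the inequalities (3) with weights $t_i,t_k\in[\frac12,1]$. By Taylor's theorem,

$$\frac\delta2\le h\cdot(t_ky_k-t_iy_i+Ah)\le\frac14\,|t_ky_k-t_iy_i+(A+1)h|^2 .$$

So the segments $(A+1)x_k+[\frac12,1]y_k$ are at mutual distance at least $\sqrt{2\delta}$, inside a set of bounded diameter. Their $\sqrt\delta/2$-neighborhoods are disjoint. Each has volume at least a constant times $\delta^{D/2}$, and at least a constant times $\delta^{(D-1)/2}$ when $|y_k|\ge1/A$. ■

Put $L(\eta):=1$ if $n_y\ge2$, and $L(\eta):=\log(2/\eta)$ if $n_y=1$.

*Lemma 3:* Let $0<\eta\le1$. For $k=1,\dots,m$, let $G_k\in\mathcal G$, $\zeta_k\in\mathbb T$, $w_k=(a_k,b_k)$ and $\beta_k>0$ satisfy

$$|w_kG_i(\zeta_k)|\ \begin{cases}\le\beta_k&\text{for all }i,\\ \le(1-\eta/3)\beta_k&\text{for }i<k,\\ \ge(1-\eta/16)\beta_k&\text{for }i=k.\end{cases} \tag{4}$$

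(i) Then $m\le C\mathcal N\eta^{-(p-1/2)}$.

(ii) If the $\beta_k$ are all equal and $|a_k|=1$ for all $k$, then $m\le C\mathcal N\eta^{-(p-1)}L(\eta)$.

*Proof:* Divide $w_k$ by $\beta_k$. In case (i), choose $t>0$ with $t|a_k|\le1$ for all $k$. In case (ii), choose $t$ with $t|a_k|=1$ for all $k$. Take unit vectors $c_k$ with $|w_kG_k(\zeta_k)c_k|=|w_kG_k(\zeta_k)|$, and apply Lemma 1.

The numbers $A_{ik}=|w_kv_i(\zeta_k)|$ satisfy $A_{ik}<2$ and $A_{kk}>1/2$. With $\delta=\eta/12$, they also satisfy

$$A_{ii}-A_{ik}>3\delta,\qquad A_{kk}-A_{ki}>-\delta\qquad(i<k).$$

These inequalities are strict, so we may move each $\zeta_k$ slightly into one of the arcs. Any functions with $\ell_i(x_k)\le A_{ik}$ and $\ell_i(x_i)=A_{ii}$ then satisfy (3).

It suffices to count the indices on one arc. Write $\zeta_k=\zeta(\tau_k)$ and $\xi_k=w_kT(\tau_k)$. By (2), $|\xi_k|\le C$.

(i) Multiply $w_k$ by a phase so that the first entry of $\xi_k$ is real. Then $x_k=(\tau_k,\xi_k)$ lies in a bounded convex subset of $\mathbb R^{2r}$. Put $\ell_i(\tau,\xi)=\operatorname{Re}(\omega_i\xi g_i(\tau))$, with $|\omega_i|=1$ chosen to make $\ell_i(x_i)=A_{ii}$. Since $\ell_i$ is linear in $\xi$ and $A_{ii}>1/2$, its gradient at $x_i$ has norm at least $c$. Lemma 2 allows at most $C\eta^{-(r-1/2)}$ indices.

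(ii) Now $|\xi_k'\Gamma(\tau_k)|=1$. Hence $|\xi_k'|\ge c$, and

$$A_{ik}=|\xi_kg_i(\tau_k)|\,/\,|\xi_k'\Gamma(\tau_k)|.$$

This quotient is unchanged by scaling $\xi_k$. Sort the indices by the position of the largest entry of $\xi_k'$, and divide $\xi_k$ by that entry. Up to order, $\xi'=(1,u)$ with $u\in\mathbb C^{n_z-1}$. The coordinates remain bounded, and $|\xi'\Gamma|\ge c$ at the given points. Sort further into at most $C$ boxes in $(\tau,u)$, throughout each of which $|\xi'\Gamma|\ge c/2$.

On one box, with $x=(\tau,u,\xi'')\in\mathbb R^{2r-1}$ and $|\xi''|\le C$, put

$$\ell_i(x)=\frac{\operatorname{Re}(\omega_i\xi g_i(\tau))}{|\xi'\Gamma(\tau)|},$$

again with $\ell_i(x_i)=A_{ii}$. These functions have bounded first and second derivatives, and are affine in $\xi''$. Let $d_i$ consist of the last $r-n_z$ entries of $g_i$, and let

$$s_k=\max\big(|d_k(\tau_k)|,\ |\nabla_u\ell_k(x_k)|^2,\ \eta\big)\le C .$$

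Consider the indices with $s\le s_k<2s$, where $s\in\{\eta,2\eta,4\eta,\dots\}$. Cut the box into at most $Cs^{-n_z}$ cells, of length $s$ in $\tau$ and side $\sqrt s$ in $u$. On the cell containing $(\tau_k,u_k)$ we have $|d_k|\le Cs$. So the first derivatives of $\ell_k$ in $\xi''$, and its mixed derivatives in $u$ and $\xi''$, are at most $Cs$ there.

In the variables $(\tau/s,\ u/\sqrt s,\ \xi'')$, the function $\ell_k/s$ therefore has bounded Hessian and bounded gradient at $x_k$. If $s>\eta$, this gradient has norm at least $c$, by the definition of $s_k$. Lemma 2, with $\delta/s$ in place of $\delta$, allows at most $C(s/\eta)^{p-1}$ indices per cell. For $s=\eta$ the same follows from its first bound.

The total is at most $C\eta^{-(p-1)}\sum_s s^{n_y-1}\le C\eta^{-(p-1)}L(\eta)$. ■

*Theorem 4:* There is $S\subset\mathcal G$ with $|S|\le C\mathcal N\epsilon^{-(p-1/2)}$ such that

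$$\sup_{G\in\mathcal G}|wG(\zeta)|\le(1+\epsilon)\max_{G\in S}|wG(\zeta)|\quad\text{for all }\zeta\in\mathbb T,\ w\in\mathbb C^{1\times p}. \tag{5}$$

In particular, $S$ is an $\epsilon$-test set.

*Proof:* Start from the empty set, whose maximum is taken to be 0. While (5) fails at some $(\zeta_k,w_k)$, let $\beta_k$ be its left side, and add a plant that attains at least $(1-\epsilon/16)\beta_k$. Since $1/(1+\epsilon)\le1-\epsilon/2$, condition (4) holds with $\eta=\epsilon$. Lemma 3(i) bounds the number of steps. The last claim follows by taking $w=(a,-aF(\zeta))$. ■

## IV. Design algorithm and bounds on the number of rounds

### A. An algorithm

Fix a class of filters $\mathcal C\subset\mathcal{RH}_\infty^{n_z\times n_y}$, and let $\Lambda_{\mathcal C}=\inf_{F\in\mathcal C}J_{\mathcal G}(F)$. The following is the loop in steps 1–3 of [1, Algorithm 8], with relative tolerances. It has an *ungridded* version, in which $\Omega=\mathbb T$, and a *gridded* version, in which $\Omega$ is finite and the filters in $\mathcal C$ have $K$ taps.

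*Algorithm 5:*
1) Choose a finite nonempty $S\subset\mathcal G$ and a nonempty set of frequencies $\Omega$.
2) Find $F\in\mathcal C$ for which $\alpha:=\max_{G\in S,\,\zeta\in\Omega}\bar\sigma((R-FV)(\zeta))$ is at most $\Lambda_{\mathcal C}$. Any minimizer of $\alpha$ qualifies.
3) Find a plant and a frequency at which the error is at least $(1-\epsilon/20)J_{\mathcal G}(F)$. If this error is at most $(1+\epsilon)\alpha$, stop. Otherwise add them to $S$ and $\Omega$, and return to step 2.

On stopping, $J_{\mathcal G}(F)\le(1+2\epsilon)\Lambda_{\mathcal C}$.

### B. An upper bound

*Theorem 6:* For every class $\mathcal C$ and all choices in steps 1–3, the ungridded version stops within

$$C\,\mathcal N\,\epsilon^{-(p-1)}L(\epsilon)$$

rounds. The gridded version stops within $C\mathcal N\epsilon^{-(p-1)}L(\epsilon)+CK/\epsilon$ rounds.

*Proof:* For a round $k$ that does not stop, let $G_k,\zeta_k$ be the output of step 3, and let $\beta_k=J_{\mathcal G}(F_k)$. Then

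$$\alpha_k\le\Lambda_{\mathcal C}\le\beta_k,\qquad\beta_k>(1+\epsilon)\alpha_k .$$

Take a unit row $a_k$ attaining the norm of the error at $(G_k,\zeta_k)$, and put $w_k=(a_k,-a_kF_k(\zeta_k))$. In the ungridded version it is immediate that

$$|w_kG_i(\zeta_k)|\le\alpha_k+\epsilon\beta_k/8\qquad(i<k). \tag{6}$$

For the gridded version we use the rational Bernstein inequality [13]: a scalar function $f=P/\prod_{i=1}^n(1-\lambda_iz)$, with $\deg P\le n$ and $|\lambda_i|<1$, satisfies

$$|f'(\zeta)|\le\|f\|_\infty\sum_i\frac{1-|\lambda_i|^2}{|1-\lambda_i\zeta|^2}\qquad(\zeta\in\mathbb T).$$

Hence every error $R-F_kV$ has derivative of norm at most $(\psi+K)\beta_k$. Divide $\mathbb T$ into at most $C(\mathcal N+K)/\epsilon$ arcs, on each of which $\int(\psi+K)\,d\theta\le\epsilon/8$. Discard the first round in which $\zeta_k$ falls in each arc. In every remaining round, the arc of $\zeta_k$ already meets $\Omega$, so (6) holds.

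The rounds with $\beta_k>2\alpha_k$ satisfy (4) with $\eta=1$, so there are at most $C\mathcal N$ of them. Each other round has

$$1+\eta<\beta_k/\alpha_k\le1+2\eta$$

for some $\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\eta\le1$. Then $\Lambda_{\mathcal C}\le\beta_k\le(1+2\eta)\Lambda_{\mathcal C}$.

Split the rounds with a given $\eta$ into at most 200 groups, in each of which $(1-\eta/100)\beta\le\beta_k\le\beta$ for a single number $\beta$. We have

$$\frac1{1+\eta}+\frac\epsilon8\le1-\frac\eta3,\qquad\Big(1-\frac\epsilon{20}\Big)\Big(1-\frac\eta{100}\Big)\ge1-\frac\eta{16}.$$

So each group satisfies (4) with every $\beta_k$ replaced by $\beta$. Apply Lemma 3(ii) and sum over $\eta$. ■

### C. Lower bounds

We use the peak filter, defined for $0<\theta_0<\pi$ and $0<\sigma<1$ by

$$H(z)=\frac{\sigma(1-z^2)}{1+\sigma-2z\cos\theta_0+(1-\sigma)z^2}.$$

It is stable, equals 1 at $e^{\pm j\theta_0}$, and satisfies $|H-\frac12|\le\frac12$ on the closed disc. As $\sigma\to0$, it tends to zero uniformly on closed subsets of $\mathbb T\setminus\{e^{\pm j\theta_0}\}$.

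*Theorem 7:* Fix $n_y,n_z$, and let $n\ge6$ and $\epsilon\le c$. Each of the following holds for some polytope of FIR plants of order at most $n$, so that $\mathcal N\le n+1$.

(i) Every $\epsilon$-test set has at least $cn\epsilon^{-(p-1/2)}$ elements.

(ii) The ungridded algorithm, with $\mathcal C=\mathcal{RH}_\infty^{n_z\times n_y}$, exact minimization and exact worst case analysis, takes at least $cn\epsilon^{-(p-1)}$ rounds for some initial plant and some choice among the minimizers.

*Proof:* *Plants.* Given $\theta_0\in[\pi/3,2\pi/3]$ and a unit row $w$, choose $q_0,q_1\in\mathbb R^p$ with $q_0+e^{j\theta_0}q_1=w^*$. Then $|q_1|\le2$. Put $x=\cos\theta$ and $x_0=\cos\theta_0$. The function $Q(x)=|q_0+e^{j\theta}q_1|^2$ is affine and nonnegative on $[-1,1]$, with $Q(x_0)=1$. So $Q\le4$, and therefore $Q(4-Q)^3\le27$.

Let $l=\lfloor n/2\rfloor-1$, and define the polynomial $\Phi$ by $\Phi(\sin\phi)=\sin^2(l\phi)/(l\sin\phi)^2$. This Fejér kernel satisfies $1-\Phi(y)\ge c\min(1,l^2y^2)$ on $[-1,1]$. By the Fejér–Riesz theorem, there is a real polynomial $\kappa$ of degree at most $2l+1$ with

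$$|\kappa(e^{j\theta})|^2=\tfrac1{27}(4-Q(x))^3\,\Phi\big((x-x_0)/2\big).$$

The plant $G=\kappa(z)(q_0+zq_1)$ has order at most $n$, with $\|G\|_\infty\le1$ and $|wG(e^{j\theta_0})|=1$.

Suppose $|\tilde wG(e^{j\theta})|>1-8\epsilon$ for a unit row $\tilde w$ and some $\theta\in[\pi/3,2\pi/3]$. The bound on $\Phi$ gives $|\theta-\theta_0|\le C\sqrt\epsilon/n$. Since $G(e^{j\theta})$ is parallel to $q_0+e^{j\theta}q_1$, the rows $\tilde w$ and $w$ are then within $C\sqrt\epsilon$ in complex projective space.

That space has real dimension $2p-2$. By packing, we obtain $M\ge cn\epsilon^{-(p-1/2)}$ triples $(\theta_k,w_k,G_k)$, with $0<|a_k|\le\frac12$, such that

$$|w_kG_i(e^{j\theta_k})|\le1-8\epsilon\qquad(i\ne k).$$

Requiring $|a_k|=\frac12$ removes one dimension and leaves $M\ge cn\epsilon^{-(p-1)}$.

*Filters.* Fix $k$. Let $\rho=1/|a_k|\ge2$, $F_0=-\rho^2a_k^*b_k$ and $X=[I,\,-F_0]$. The top singular value of $X$ is $\rho$, with right singular vector $w_k^*$, and any others equal 1. So for every $g\in\mathbb C^p$,

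$$\rho^2|w_kg|^2\le|Xg|^2\le(\rho^2-1)|w_kg|^2+|g|^2 .$$

Thus $|XG_i(e^{j\theta_k})|$ equals $\rho$ for $i=k$, and is at most $\rho(1-3\epsilon)$ otherwise.

Let $F_1$ be a real polynomial matrix with $F_1(e^{j\theta_k})=F_0$. Let $\chi=1-(1-H)^\sigma$, where $H$ peaks at $\theta_k$. The function $\chi$ equals 1 at $e^{\pm j\theta_k}$, tends to zero away from these points, and stays within $\pi\sigma/2$ of $[0,1]$. By convexity, as $\sigma\to0$, the cost of $\chi F_1$ on $G_i$ is at most $\max(1,|XG_i(e^{j\theta_k})|)+o(1)$.

Approximate $\chi$ uniformly by a real polynomial. This gives a filter $F^{(k)}$ whose cost is $\rho+o(1)$ on $G_k$, and at most $\rho(1-3\epsilon)+o(1)$ on every other $G_i$.

(i) Let $\mathcal G$ be the convex hull of the $G_i$. If a convex combination gives weight at most $\frac12$ to $G_k$, then $F^{(k)}$ costs at most $\rho(1-\frac32\epsilon)+o(1)$ on it. So for each $k$, a test set must contain a combination giving $G_k$ weight above $\frac12$. It therefore has at least $M$ elements.

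(ii) Use the triples with $\rho=2$. Add a constant plant $G_0$ with $V=0$ and $|R|=2(1-2\epsilon)$, take the convex hull, and start from $S=\{G_0\}$. Every filter costs $2(1-2\epsilon)$ on $G_0$. So $F^{(k)}$ is a minimizer for $S=\{G_0,\dots,G_{k-1}\}$. Its worst plant is $G_k$, with cost $2+o(1)$, and the algorithm continues. ■

A polytope is a multi-affine image of a box, so these are LFT families. Their number of parameters grows with $n$ and $1/\epsilon$.

The next result shows that the factor $\mathcal N$ is necessary for every pattern of poles.

*Theorem 8:* Take any collection of pole lists, each closed under conjugation. Define $\psi$ and $\mathcal N$ from it by (1), and suppose $\psi$ is bounded. Let $\mathcal G$ consist of the scalar plants $R=f$, $V=zf$, where $f=P/\prod_{i=1}^n(1-\lambda_iz)$ has one of these lists, $P$ is real, $\deg P\le n$ and $\|f\|_2\le1$. This family has effective order $\mathcal N+1$.

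(i) Every $\epsilon$-test set has at least $\mathcal N/8$ elements.

(ii) Every finite $S\subset\mathcal G$ has $\Lambda(S)^2\le|S|$, whereas $\Lambda(\mathcal G)^2\ge\frac12\exp\big(\frac1{2\pi}\int\log\psi\,d\theta\big)$.

*Proof:* For one list, any orthonormal basis $e_i$ of the space of such functions has $\sum|e_i|^2$ equal to the group delay of that list. This is seen from the Takenaka–Malmquist basis. Choose a real basis, and take coefficients proportional to the real parts, or to the imaginary parts, of the $e_i(e^{j\theta})$. This shows that $W(\theta):=\sup_f|f(e^{j\theta})|$ satisfies $W^2\ge\psi/2$.

The error is $Yf$, where $Y=1-zF$ is an arbitrary element of $\mathcal{RH}_\infty$ with $Y(0)=1$.

(i) Take $Y=H/H(0)$ and let $\sigma\to0$. A test set must satisfy $W\le2\max_S|f|$ at every $\theta_0\in(0,\pi)$. By symmetry, $\psi/2\le4\sum_S|f|^2$ almost everywhere. Now integrate.

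(ii) Factor $\gamma+\sum_S|f|^2=|O|^2$, where $\gamma>0$ and $O^{\pm1}\in\mathcal{RH}_\infty$. The choice $Y=O(0)/O$ costs at most $|O(0)|\le\sqrt{|S|+\gamma}$ on $S$. On the other hand, $J_{\mathcal G}(F)\ge|Y|W$ pointwise, and $\int\log|Y|\,d\theta\ge0$ by Jensen's inequality. ■

## V. Example

Consider one-step prediction of a resonance whose frequency is unknown. Fix $0<r<1$, and for $\delta=\cos\phi\in[-1,1]$ let $R=f_\delta$ and $V=zf_\delta$, where

$$f_\delta(z)=\sqrt{1-r^2}\,\frac{1-r\delta z}{1-2r\delta z+r^2z^2}=\sqrt{1-r^2}\sum_{k\ge0}r^k\cos(k\phi)z^k .$$

This is a second order LFT family with one parameter, and it meets both assumptions of [1]. Put $Q=(1+r)/(1-r)$. Then $\mathcal N\le1+2Q$, $\|f_\delta\|_2\le1$ and $|f_\delta(e^{\pm j\phi})|^2\ge Q/4$. The proof of Theorem 8(ii) gives

$$\Lambda(S)\le\sqrt{|S|},\qquad\Lambda(\mathcal G)\ge\sqrt Q/2 .$$

A list whose optimal value reaches half the true value therefore needs at least $Q/16$ plants. Theorem 4 shows that $O(Q)$ suffice. The required number grows like $1/(1-r)$, although the order and the number of parameters are fixed.

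In this example a filter can interpolate $1/z$ on any finite grid. The lower bound used in step 4 of [1, Algorithm 8] is then zero, so that outer step need not terminate. This is why Theorem 6 concerns steps 1–3.

## VI. Conclusion

Among families of effective order at most $\mathcal N$, with $\mathcal N\ge7$ and $\epsilon$ small, the worst case size of an $\epsilon$-test set is of order $\mathcal N\epsilon^{-(p-1/2)}$. The worst case number of ungridded exchange rounds is of order $\mathcal N\epsilon^{-(p-1)}$, up to a logarithm when $n_y=1$. We do not know whether that logarithm is needed.

Our constants are large, and we have counted rounds without bounding the work in each worst case analysis. Whether a rule for choosing among minimizers can make the exponent independent of $p$ remains open.

## Appendix

Lemma 1 rests on four auxiliary results. We use standard facts about a subharmonic function $U$ and its Riesz measure $\mu=\Delta U/2\pi$ [14]. In particular, the mean of $U$ on $|z|=e^t$ is convex in $t$, and the increase of its slope across an annulus is the mass of $\mu$ there.

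Call a subset of the unit disc *separated* if its pairwise pseudohyperbolic distances $|z-\lambda|/|1-\bar\lambda z|$ are at least $\frac12$.

*Lemma 9:* Let $\mathcal B$ be a finite set of finite Blaschke products, and let $\varphi=\max_{\mathcal B}|B'|$ have mean $N$ on $\mathbb T$. For $\kappa<1$, every separated subset of $\bigcup_{\mathcal B}\{|B|\le\kappa\}$ has at most $C_\kappa N$ points.

*Proof:* If $|B(\lambda)|\le\kappa$, Julia's lemma gives

$$|B'(\zeta)|\ge\frac{1-\kappa}{1+\kappa}\cdot\frac{1-|\lambda|^2}{|\zeta-\lambda|^2}\qquad(\zeta\in\mathbb T).$$

So $\varphi\ge c_\kappa/(1-|\lambda|)$ on an arc $I_\lambda$ of length $1-|\lambda|$, centered at a point of $\mathbb T$ nearest $\lambda$. By separation, a given $\zeta$ lies in boundedly many $I_\lambda$ with length in any one dyadic range. Summing a geometric series gives $\sum_\lambda\mathbf 1_{I_\lambda}/(1-|\lambda|)\le C_\kappa\varphi$. Now integrate. ■

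*Lemma 10:* There is an absolute $c_0>0$ with the following property. Let $\mathcal F$ be a finite set of functions, not all zero, analytic on $r_1<|x|<r_2$, where $0\le r_1<r_2<\infty$. Suppose the Riesz measure of $U=\log\max_{\mathcal F}|f|$ has mass at most $c_0$ there. Then some $f_0\in\mathcal F$ satisfies $|f/f_0|\le2$ on $e^2r_1<|x|<e^{-2}r_2$, for all $f\in\mathcal F$.

*Proof:* Here $o(1)$ tends to zero with $c_0$, uniformly in all other data. Montel's theorem and the maximum principle give the following fact.

$(*)$ If $\phi$ is analytic on $|\operatorname{Re}s|<1$, with $\phi(0)=1$ and $|\phi|\le1+o(1)$, then $\phi=1+o(1)$ on the segment $[0,2\pi j]$.

By the Riesz decomposition,

$$U(x)=\int\log|x-y|\,d\mu(y)+\lambda\log|x|+\operatorname{Re}h(x),$$

with $\lambda$ real and $h$ analytic on the annulus. Multiplying every $f$ by $e^{-h}$, we may assume $h=0$. The mean of $U$ on $|x|=e^t$ is then

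$$M(t)=\lambda t+\int\log\max(e^t,|y|)\,d\mu(y).$$

Its slopes lie in $[\lambda,\lambda+c_0]$, and $U(x)\le M(\log|x|)+c_0$.

Let $t\in I:=(\log r_1+1,\ \log r_2-1)$. Choose $f$ and $x_0$ with $|x_0|=e^t$ and $|f(x_0)|\ge e^{M(t)}$. The function $\phi(s)=f(x_0e^s)e^{-\lambda s}/f(x_0)$ is bounded by $e^{2c_0}$ on $|\operatorname{Re}s|<1$, so $(*)$ applies. Since $\phi(2\pi j)=e^{-2\pi j\lambda}$, the number $\lambda$ is within $o(1)$ of an integer $k$, which does not depend on $t$.

Integrating around the circle shows that the $k$th Laurent coefficient of $f$ has modulus at least $(1-o(1))e^{M(t)-kt}$. Let $f_0\in\mathcal F$ have the $k$th coefficient $A$ of largest modulus. Since $t\in I$ was arbitrary,

$$|f(x)x^{-k}|\le(1+o(1))|A|\qquad(f\in\mathcal F,\ \log|x|\in I).$$

The function $f_0x^{-k}/A$ has mean 1 on each circle, so it has modulus at least 1 somewhere on it. By $(*)$, its modulus is at least $1-o(1)$ throughout $e^2r_1<|x|<e^{-2}r_2$. ■

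For $x_0\in\mathbb R$, $0\le s_1<s_2$ and a choice of sign, consider the interval

$$J=\{x_0\pm e^t:\ s_1\le e^t\le s_2\}.$$

Given a finite $Z\subset\mathbb R$, call $J$ *$Z$-free* if no $x\in Z$ has $s_1/75<|x-x_0|<75s_2$. Give $J$ the parameter $\tau$ defined by

$$d\tau=\sqrt{A(t)}\,dt,\qquad A(t)=e^t/s_2+s_1e^{-t}. \tag{7}$$

The range of $\tau$ has length at most 4.

*Lemma 11:* If $\pm1\in Z$, then all but finitely many points of $[-1,1]$ are covered by at most $C|Z|$ intervals that are $Z$-free.

*Proof:* Call an interval *easy* if its distance from $Z$ is at least half its length. Apart from finitely many points, an easy interval is a union of at most $C$ free intervals with $s_1=0$.

Consider a gap $(x_0,x_0+\ell)\subset[-1,1]$ between consecutive points of $Z$. Its middle half is easy. By symmetry it suffices to cover its left quarter, for which we use the blocks $x_0+[s,2s]$ with $s=2^i\le\ell/4$, $i\in\mathbb Z$.

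Call a block *bad* if some $x\in Z$ has $s/75<|x-x_0|<150s$. Every block is easy, and each maximal run of blocks that are not bad is a single free interval. It remains to show that there are at most $C|Z|$ bad blocks in all.

A witness $x>x_0$ forces $s>\ell/150$, which accounts for at most $C$ blocks per gap. A witness $x<x_0$ gives gaps inside $[x_0-150s,x_0]$, each shorter than $150s$, with total length above $s/75$. For fixed $s$ the relevant points $x_0$ are at least $4s$ apart, so each gap is used at most $C$ times. The number of such blocks is therefore at most

$$C\sum_s\frac1s\sum_{\text{gaps with }\ell'<150s}\ell'\ \le\ C|Z| .\qquad■$$

*Lemma 12:* Let $\mathcal F$ be a finite set of rational functions, not all zero, analytic on the closed disc. Suppose each $f$ has a finite Blaschke product $B_f$, with $B_f(0)=0$, such that $f/B_f$ is analytic on $|z|\ge1$, including $\infty$. Let $N$ be the mean of $\max_f|B_f'|$ on $\mathbb T$, and use the coordinate $x$ given by $z=(j-x)/(j+x)$.

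There is $Z\subset\mathbb R$, with $|Z|\le CN$, such that on every $Z$-free interval some $f_0\in\mathcal F$ makes all the ratios $f/f_0$, and their first two $\tau$-derivatives, bounded by $C$.

*Proof:* *A bound on the Riesz mass.* Divide out any common zeros on $\mathbb T$, and put $U=\log\max|f|$. Take a maximal separated subset of $\bigcup_f\{|B_f|\le\frac12\}$ that contains 0, and let $\Theta$ be the Blaschke product with these zeros. By Lemma 9 its degree is $d\le CN$.

By maximality, $|\Theta|<\frac12$ wherever some $|B_f|\le\frac12$. By reflection, $|B_f|<2$ wherever $|\Theta|<2$. So $U$ is subharmonic on $\{\frac12<|\Theta|<2\}$.

Let $h$ be the harmonic extension of $U|_{\mathbb T}$ to both sides of $\mathbb T$ on the sphere. Then $\log|f|\le h$ inside $\mathbb T$ and $\log|f/B_f|\le h$ outside. Hence $U\le h+\log2$ on $\{\frac12<|\Theta|<2\}$.

The function $\sum_{\Theta(z)=y}U(z)$ is subharmonic on $\frac12<|y|<2$, and its Riesz measure is the image of $\mu$ under $\Theta$. Let $M(t)$ be its mean on $|y|=e^t$. The corresponding sum for $h$ is continuous on the sphere and harmonic off $\mathbb T$, so all its circular means equal $M(0)$. Therefore $M(t)\le M(0)+d\log2$ for $|t|<\log2$.

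Convexity now gives $|M(t)-M(0)|\le d\log2$. So the slopes of $M$ have modulus at most $4d$ for $|t|\le\frac12\log2$, and

$$\mu(\mathcal D)\le8d,\qquad\text{where }\mathcal D:=\{2^{-1/2}<|\Theta|<2^{1/2}\}.$$

*Choice of $Z$.* Pass to the $x$-plane, and put $\pi_\pm(y)=\operatorname{Re}y\pm|\operatorname{Im}y|$. For real $x_0$,

$$|y-x_0|\le\max_\pm|\pi_\pm(y)-x_0|\le\sqrt2\,|y-x_0| . \tag{8}$$

By Lemma 9 applied to $\Theta$, the complement of $\mathcal D$ is covered by at most $CN$ pseudohyperbolic discs of radius $\frac12$, together with their reflections. Put $\pi_\pm(\lambda)$ in $Z$ for each center $\lambda$.

Let $\nu$ be the sum of the images of $\mu|_{\mathcal D}$ under $\pi_+$ and $\pi_-$. Its mass is at most $16d$. Add at most $CN$ points to $Z$ so that each component of $\mathbb R\setminus Z$ has $\nu$-mass at most $c_0/2$.

*A free interval.* Let $J$ be $Z$-free, and let $\mathcal A=\{s_1/15<|x-x_0|<15s_2\}$. The covering discs have radius $\log3$ in the metric $|dx|/\operatorname{Im}x$. So $|x-x_0|/|\lambda-x_0|\in[\frac13,3]$ on the disc with center $\lambda$. Since $3\sqrt2<5$, freeness and (8) show that $\mathcal A$ meets none of these discs or their reflections. Thus $\mathcal A\subset\mathcal D$.

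By (8) again, $\mu(\mathcal A)$ is at most the $\nu$-mass of two intervals that miss $Z$. Hence $\mu(\mathcal A)\le c_0$.

Lemma 10 gives $f_0$ such that every ratio $g=f/f_0$ is bounded by 2 on $s_1/2<|x-x_0|<2s_2$. Cauchy's estimates for its Laurent coefficients give $|g_t|+|g_{tt}|\le CA(t)$ on $J$. Since $|A_t|\le A\le2$, definition (7) shows that

$$g_\tau=\frac{g_t}{\sqrt A}\qquad\text{and}\qquad g_{\tau\tau}=\frac{g_{tt}}A-\frac{g_tA_t}{2A^2}$$

are bounded. ■

*Proof of Lemma 1:* Append the constant columns $te_1,\dots,te_{n_z}$ to $v_1,\dots,v_m$, where $e_i$ is the $i$th unit vector. Let $r$ be the rank of the resulting matrix over the rational functions. Its lower block of $n_y$ rows has rank $r-n_z$.

Fix $r$ independent rows of the matrix, and let $\mathcal F_1$ be the set of their maximal minors. Define $\mathcal F_2$ in the same way from the lower block, omitting it if $r=n_z$.

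Assign $B_{G_k}$ to the column $v_k$, and $z$ to each constant column. Assign to a minor the product over its columns. Both families then satisfy Lemma 12, with $N\le p\mathcal N$. Apply Lemma 11 to the union of the two sets $Z$ and $\{\pm1\}$. This covers half of $\mathbb T$ by at most $C\mathcal N$ arcs, apart from finitely many points. Replacing $z$ by $-z$ covers the other half.

Fix an arc. Let $T_0$ consist of the $r$ columns whose minor is the distinguished member of $\mathcal F_1$. By Cramer's rule, every column equals $T_0g$, where $g$ and its first two $\tau$-derivatives are bounded. Similarly, the distinguished member of $\mathcal F_2$ selects $r-n_z$ columns $T_1$, whose lower parts generate all the lower parts with coefficients bounded in the same sense.

In particular,

$$T_1=T_0Y,\qquad T_0^{\rm low}=T_1^{\rm low}X,$$

where $X$, $Y$ and their first two derivatives are bounded. As identities of rational functions, $XY=I$, and $Xg=0$ for each appended constant column. Hence the least singular value of $X$ is at least $c$.

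Cut the arc into at most $C$ short pieces. On each piece, choose a constant matrix $\Pi$ with $n_z$ orthonormal rows, orthogonal to the rows of $X$ at one point. Then $\Sigma=\begin{bmatrix}\Pi\\X\end{bmatrix}$ has bounded inverse on that piece. If $r=n_z$, take $\Sigma=I$.

Put $T=T_0\Sigma^{-1}$, and replace each $g$ by $\Sigma g$. The coordinates of the constant columns now vanish in their last $r-n_z$ entries, and their first $n_z$ entries form $\Gamma$. This gives the two identities in (2). Finally, $|wT|\le C|wT_0|$, and each entry of $wT_0$ is some $wv_k$ or an entry of $ta$. This gives the inequality in (2). ■
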